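# On Testing Degree of a Regression on a Convex Body with a Number of Runs Independent of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper takes up Malyutov's problem of designing experiments for testing the degree of a multivariate regression. A response is observed with Gaussian noise of variance $\sigma^2$ on a convex body in $\mathbb R^n$. We test that it is a polynomial of degree less than $d$, against all measurable responses deviating from every such polynomial by more than $\rho$ on more than a fraction $\gamma$ of the body. Up to factors depending only on $d$, the minimal number of runs is $\gamma^{-1}(1+\sigma^2\rho^{-2})$ for sequential designs and $\gamma^{-1}(1+\sigma^2\rho^{-2}\log(1/\gamma))$ for non-sequential randomized ones. Neither the number of inputs nor the shape of the body enters, and no sparsity or smoothness is assumed. The proof rests on a dimension-free Whitney inequality in measure.

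KEYWORDS: Random design, lack of fit, multivariate polynomial models, factorial design, Whitney inequality, Poincaré inequality.

## 1. INTRODUCTION

Malyutov [13] found designs on the $n$-dimensional cube which maximize the minimal non-centrality parameter for testing degree $d-1$ against degree $d$. He started from a defect of the Box–Wilson method [6]: central points added to a factorial design detect only the sum of the pure quadratic coefficients, and so can miss a saddle. His designs remove this defect, but they have $(d+1)^n$ points, depend on the shape of the region, and presuppose a polynomial alternative. Designs against general alternatives [4, 16] spread observations over the region. However, $N$ independent points drawn from a density leave no residual degrees of freedom until $N$ exceeds the number $\binom{n+d-1}{d-1}$ of parameters.

We show that the adequacy of a polynomial model can be tested on any convex region, against arbitrary alternatives, with a number of runs that does not grow with $n$. We also find the exact order of this number. That randomizing a design can increase power goes back to Kiefer [11].

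The closest earlier results belong to property testing, where degree over finite fields is tested on random lines [15] and random cubes [1]. Arora et al. [2] test degree over $\mathbb R^n$ with a dimension-free number of exact evaluations. For inexact evaluations, their Theorem 1.2 requires the detected deviation to exceed the evaluation error by a factor $2^{(2n)^{O(d)}}$ (for testing additivity, a factor polynomial in $n$). Under noise, such accuracy has to be paid for by replications.

Some loss is unavoidable in the uniform norm. Whitney's inequality bounds the uniform distance of a function from the polynomials by its differences of order $d$, and Brudnyi and Kalton [7] showed that its best constant over convex bodies tends to infinity with $n$ for every $d\ge2$. We prove that the dimension disappears when distance is taken in measure.

Section 2 states the results. Sections 3–5 prove the Whitney inequality, and Section 6 constructs the tests. The appendices contain a transport lemma and the lower bounds.

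## 2. DISCRIMINATION BETWEEN A POLYNOMIAL MODEL AND AN ARBITRARY RESPONSE

Let $K\subset\mathbb R^n$ be a compact convex set with non-empty interior, and let $\mu$ be the uniform probability measure on it. The response $\eta:K\to\mathbb R$ is any Borel function. A run at $x\in K$ returns $\eta(x)$ plus an independent $N(0,\sigma^2)$ error, with known $\sigma\ge0$. Runs outside $K$ are not allowed.

Fix $d\ge1$ and let $\mathcal P$ be the space of polynomials of total degree less than $d$. We test $H_0:\eta\in\mathcal P$ against
$$H_1(\rho,\gamma):\qquad \mu\{|\eta-P|>\rho\}>\gamma\quad\text{for every }P\in\mathcal P .$$

Let $N_{\rm ns}$ be the least number of runs with which both error probabilities can be kept at most $1/10$, when all points are chosen, possibly at random, before the experiment. Let $N_{\rm seq}$ be the least such bound on the number of runs when each point may depend on earlier observations. Errors at most $\alpha$ are then obtained by a majority vote over $O(\log(1/\alpha))$ repetitions.

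**Theorem 2.1.** *There are an absolute constant $c>0$ and constants $C_d$, depending only on $d$, such that for all $n$, $K$, $\sigma\ge0$, $\rho>0$ and $0<\gamma\le1/4$:*

(1) $\displaystyle \frac c\gamma\Big(1+\frac{\sigma^2}{\rho^2}\log\frac1\gamma\Big)\le N_{\rm ns}\le\frac{C_d}\gamma\Big(1+\frac{\sigma^2}{\rho^2}\log\frac1\gamma\Big)$;

(2) $\displaystyle \frac c\gamma\Big(1+\frac{\sigma^2}{\rho^2}\Big)\le N_{\rm seq}\le\frac{C_d}\gamma\Big(1+\frac{\sigma^2}{\rho^2}\Big)$;

(3) *if $K$ is a ball, $\gamma=1/4$ and $n\ge n_0(d)$, then $N_{\rm ns}\ge c\,2^d\sigma^2/\rho^2$.*

By (3), the constant in (1) must grow exponentially with $d$. Our proof gives $C_d=2^{O(d^2)}$, and we do not determine the true growth.

### 2.1. The random conical design

The problem is affinely invariant, so we assume that $\mu$ has mean zero and identity covariance matrix. We use one deep result, the recently proved Kannan–Lovász–Simonovits conjecture ([5, Theorem 1.1]; see also [3]). It states that there is a universal $\kappa\ge1$ such that every log-concave probability measure $\mu$ with this normalization satisfies the Poincaré inequality
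$$\operatorname{Var}_\mu g\le\kappa\int|\nabla g|^2d\mu \tag{1}$$
for all locally Lipschitz $g$. For the cube and the ball, (1) is classical.

Put $q=\sqrt{2\kappa/(1+2\kappa)}$ and $a_k=(1-q)q^{k-1}$. Let $\nu$ be the law of
$$Y=\sum_{k\ge1}a_kX_k,\qquad X_1,X_2,\dots\ \text{independent with law }\mu. \tag{2}$$
Since $\sum a_k=1$, we have $Y\in K$. Generating $Y$ requires no runs.

Take independent vectors $X\sim\mu$ and $Y_i^0,Y_i^1\sim\nu$, $i=1,\dots,d$. A *block* consists of the points
$$x_{j,\omega}=(1-t_j)X+t_jY_\omega,\qquad Y_\omega=\frac1d\sum_{i=1}^dY_i^{\omega_i},\qquad t_j=\sin^2\frac{\pi j}{2d},$$
where $0\le j\le d$ and $\omega\in\{0,1\}^d$. These $1+d2^d$ points lie in $K$. The base $\{Y_\omega\}$ is a complete $2^d$ factorial design with random levels. Each segment from the apex $X$ to the base carries the one-dimensional Chebyshev design $\zeta_d$ of [13].

With $c_0=c_d=1$ and $c_j=2$ otherwise, define the contrasts
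$$D_0=\sum_{j=0}^d(-1)^jc_j\,\eta(x_{j,\mathbf 0}),\qquad D_j=\sum_\omega(-1)^{|\omega|}\eta(x_{j,\omega})\quad(1\le j\le d),$$
and let $R=\max_{0\le j\le d}|D_j|$. Under $H_0$ we have $R=0$. Indeed, the Chebyshev polynomial $T_d$ is orthogonal on $\zeta_d$ to all polynomials of lower degree, and $D_1,\dots,D_d$ are mixed differences of order $d$.

### 2.2. A Whitney inequality in measure

For a real random variable $Z$ and $0<\delta<1$, put
$$Q_Z(\delta)=\min\{u\ge0:\ \Pr(|Z|>u)\le\delta\},\qquad [Z]_\delta=\sup_{\delta\le s<1}s^{1/4}Q_Z(s).$$
Both quantities are finite and non-increasing in $\delta$. We have $\Pr(|Z|\ge Q_Z(\delta))\ge\delta$. For $u\ge0$, the inequality $Q_Z(\delta)>u$ is equivalent to $\Pr(|Z|>u)>\delta$.

From now on $C,C_1,C_2\ge1$ depend only on $d$ and $\kappa$. The value of $C$ may change from line to line.

**Theorem 2.2.**

(1) *If $\eta$ is bounded, then with $A=(25\kappa^2d^7)^d$,*
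$$\min_{P\in\mathcal P}\int(\eta-P)^2d\mu\le4d^2A\;ER^2 .$$

(2) *For every Borel $\eta$ and $0<\delta<1$,*
$$\inf_{P\in\mathcal P}Q_{(\eta-P)(X)}(\delta)\le C\delta^{-1/4}[R]_{\delta/C}.$$

In the language of [13], part (1) bounds the expected non-centrality parameter of one block from below, uniformly in $n$. An expectation does not guarantee power, since it may be due to very rare blocks. Part (2) settles this: its right side is unaffected by enlarging the top $\delta/C$ fraction of the values of $R$.

**Remark 2.1.** The proofs of the upper bounds apply to any log-concave density on $K$. For fixed $d$ all constants are polynomial in $\kappa$. Hence the earlier bound $\kappa=O(\log n)$ of Klartag [12] already gives Theorem 2.1 up to a power of $\log n$.

## 3. SMOOTHING THE UNIFORM DISTRIBUTION INSIDE THE REGION

A translation of small Euclidean length can make $\mu$ almost singular to itself; this happens for a cube translated along its diagonal. The weights in (2) are chosen to prevent this for $\nu$.

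**Lemma 3.1.** *The measure $\nu$ has a log-concave density and satisfies (1). For every smooth $f$,*
$$|E\nabla f(Y)|^2\le24\kappa\operatorname{Var}f(Y). \tag{3}$$
*The total variation distance between the laws of $Y$ and $Y+h$ is at most $\sqrt{6\kappa}\,|h|$.*

**Proof.** Log-concavity is preserved by convolutions and weak limits, and $Y$ has a density because $a_1X_1$ has one. Inequality (1) passes to product measures with the same constant. It therefore holds for every combination of independent copies of $X$ whose squared coefficients have sum at most 1.

Let $g$ be smooth and $b=E\nabla g(X)$. Applying (1) to $g(x)-\langle b,x\rangle$ gives
$$|b|^2=\operatorname{Var}\langle b,X\rangle\le2\operatorname{Var}g(X)+2\kappa\big(E|\nabla g(X)|^2-|b|^2\big). \tag{4}$$
Define
$$M_k=E[f(Y)\mid X_1,\dots,X_k],\qquad \beta_k=E\big|E[\nabla f(Y)\mid X_1,\dots,X_k]\big|^2 .$$
Apply (4) to $M_k$ as a function of $X_k$, and average over $X_1,\dots,X_{k-1}$. Since $2\kappa a_k^2=(1+2\kappa)a_{k+1}^2$, we get
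$$(1+2\kappa)\big(a_k^2\beta_{k-1}-a_{k+1}^2\beta_k\big)\le2E(M_k-M_{k-1})^2 .$$
The $\beta_k$ are bounded, so summation over $k$ yields $(1+2\kappa)a_1^2\beta_0\le2\operatorname{Var}f(Y)$. Moreover $a_1\ge(1-q^2)/2=1/(2+4\kappa)$. Thus $\beta_0\le8(1+2\kappa)\operatorname{Var}f(Y)$, which proves (3).

If $0\le f\le1$, then (3) bounds the derivative of $u\mapsto Ef(Y+uh)$ by $\sqrt{6\kappa}\,|h|$ in absolute value. This gives the last statement. ∎

## 4. THE HIGHEST INTERACTION OF A BOUNDED RESPONSE

Fix a layer $j\in\{1,\dots,d\}$ and write $t=t_j$, so that $t\ge d^{-2}$. All points of this layer have the law of $S=x_{j,\mathbf 0}$. For a Borel function $f$ on $\mathbb R^n$ put
$$Df=\sum_\omega(-1)^{|\omega|}f(x_{j,\omega}).$$
We extend $\eta$ by zero outside $K$, so that $D\eta=D_j$.

Inequality (3) is a bound on the Fisher information matrix. Johnson and Barron [10] combined Fisher information with a Poincaré inequality to show that a nearly additive function of a sum of two random variables is nearly linear. The next lemma carries their argument to every order.

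**Lemma 4.1.** *For bounded Borel $f$,*
$$\min_{P\in\mathcal P}E(f-P)^2(S)\le A\,E(Df)^2 .$$

**Proof.** Both sides are continuous in $L^2$ of the law of $S$, so we may take $f$ smooth. Put
$$W_i=tY_i^0/d,\qquad S_k=(1-t)X+W_1+\dots+W_k,$$
so that $S_d=S$. Every $S_k$ satisfies (1), and $W_i$ satisfies (3) with the constant $J=24\kappa d^6$. Let $E_i$ denote integration over $W_i$, and let $\Pi_k=\prod_{i\le k}(I-E_i)$.

We claim that if all partial derivatives of a smooth $f$ of orders $0,\dots,k-1$ have mean zero at $S_k$, then
$$Ef(S_k)^2\le A_k\,E\big(\Pi_kf(S_k)\big)^2,\qquad A_0=1,\quad A_k=1+k\kappa JA_{k-1}. \tag{5}$$
This is trivial for $k=0$. For $k\ge1$ put $g(x)=Ef(x+W_k)$. The $E_i$ are commuting orthogonal projections, so $I\le\Pi_k+\sum_{i\le k}E_i$. By symmetry,
$$Ef(S_k)^2\le E\big(\Pi_kf(S_k)\big)^2+k\,Eg(S_{k-1})^2 .$$
The variable $g(S_{k-1})$ has mean zero, and each first derivative of $g$ satisfies the induction hypothesis. Hence
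$$Eg(S_{k-1})^2\le\kappa E|\nabla g(S_{k-1})|^2\le\kappa A_{k-1}E|\Pi_{k-1}\nabla g(S_{k-1})|^2 .$$
Now fix $X,W_1,\dots,W_{k-1}$ and let $\varphi(w)=\Pi_{k-1}f(S_{k-1}+w)$. Then
$$\Pi_{k-1}\nabla g(S_{k-1})=E_k\nabla\varphi(W_k),\qquad \Pi_kf(S_k)=\varphi(W_k)-E_k\varphi(W_k).$$
Therefore (3) gives $E|\Pi_{k-1}\nabla g(S_{k-1})|^2\le J\,E(\Pi_kf(S_k))^2$, and (5) follows.

There is $P\in\mathcal P$ such that all derivatives of $f-P$ of order less than $d$ have mean zero at $S$, because the equations for its coefficients are triangular. Also $\Pi_dP(S)=0$ and $A_d\le(1+d\kappa J)^d\le A$. So (5) gives $E(f-P)^2(S)\le A\,E(\Pi_df(S))^2$.

Finally, $f(S)-\Pi_df(S)$ is a sum of terms each missing some $W_i$, and such terms cancel in $Df$. Thus $Df$ is a signed sum of $2^d$ copies of $\Pi_df(S)$. Two different copies are orthogonal, as one sees by integrating over a level that occurs in only one of them. Hence $E(Df)^2=2^dE(\Pi_df(S))^2$. ∎

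**Proof of Theorem 2.2 (1).** Given $P_1,\dots,P_d\in\mathcal P$, define
$$P^y(x)=-\sum_{j=1}^d(-1)^jc_jP_j\big((1-t_j)x+t_jy\big).$$
For each $y$ this polynomial belongs to $\mathcal P$, and
$$\eta(X)-P^{Y_{\mathbf 0}}(X)=D_0-\sum_{j=1}^d(-1)^jc_j(\eta-P_j)(x_{j,\mathbf 0}). \tag{6}$$
Choose $P_j$ by Lemma 4.1 for layer $j$. Since $\sum_{j=0}^dc_j=2d$, the right side of (6) has mean square at most $4d^2A\,ER^2$. As $X$ and $Y_{\mathbf 0}$ are independent, the same bound holds for some fixed value of $Y_{\mathbf 0}$. ∎

## 5. THE HIGHEST INTERACTION OF AN ARBITRARY RESPONSE

We would like to truncate $f$ and apply Lemma 4.1. Truncation at a level $M$ exceeded with probability $\tau$ creates an error of order $M\sqrt\tau$ in the contrast. So we first show that, when $Df$ is mostly small, the quantiles of $f(S)$ grow more slowly than $\tau^{-1/2}$.

Keep the layer fixed. For $w=(x,y_1,\dots,y_d)\in\mathbb R^{n(d+1)}$ put
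$$U(w)=f\Big((1-t)x+\frac td\sum_iy_i\Big),\qquad \lambda=\mu\otimes\nu^{\otimes d}.$$
The measure $\lambda$ has compact support and a log-concave density, and it satisfies (1). Under $\lambda$, the function $U$ is distributed as $f(S)$.

Let $F(w,y')$ be the value of $Df$ at $(X,Y^0_1,\dots,Y^0_d)=w$ and $(Y_1^1,\dots,Y_d^1)=y'$. With $Y'\sim\nu^{\otimes d}$, define
$$G(w)=Q_{F(w,Y')}(2^{-d-2}).$$
The set $\{G>u\}$ equals $\{w:\Pr(|F(w,Y')|>u)>2^{-d-2}\}$. So $G$ is Borel, and Markov's inequality gives, for its quantiles under $\lambda$,
$$Q_G(s)\le Q_{Df}(2^{-d-2}s),\qquad [G]_\delta\le C[Df]_{\delta/C}. \tag{7}$$

**Lemma 5.1.** *Let $b=2^{-d-5}d^{-4}\kappa^{-1/2}$ and $\Delta_hU(w)=U(w+h)-U(w)$. For all $w$ and all $|h|\le b$,*
$$|\Delta_h^dU(w)|\le2^d\max_{0\le k\le d}G(w+kh).$$

**Proof.** Write $h=(h_0,h_1,\dots,h_d)$. For $i=1,\dots,d$, define $v^i=(v^i_1,\dots,v^i_d)$ by
$$v^i_l=h_l\quad(l\ne i),\qquad v_i^i=-\frac{d(1-t)}th_0-\sum_{1\le l\le d,\ l\ne i}h_l .$$
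The translation $(w,y')\mapsto(w+h,y'+v^i)$ leaves every point $x_{j,\omega}$ with $\omega_i=1$ unchanged. Take the differences of $F$ along all $d$ of these translations. Only the term $\omega=\mathbf 0$ survives:
$$\Delta_h^dU(w)=\sum_{I\subset\{1,\dots,d\}}(-1)^{d-|I|}F\Big(w+|I|h,\ y'+\sum_{i\in I}v^i\Big). \tag{8}$$

Now let $y'=Y'$. The lengths of the $d$ components of $\sum_{i\in I}v^i$ add up to at most $3d^4|h|$. By Lemma 3.1, this shift changes the law of $Y'$ by at most $3d^4\sqrt{6\kappa}\,b\le2^{-d-2}$ in total variation. Hence the term $I$ in (8) exceeds $G(w+|I|h)$ in absolute value with probability at most $2^{-d-1}$. There are $2^d$ terms, so for some $y'$ none of them does. ∎

The direction $h$ in Lemma 5.1 is arbitrary. This allows us to use it along the segments supplied by the next lemma, which is proved in Appendix A1.

**Lemma 5.2.** *Let $\Omega$ be a Borel set with $\lambda(\Omega)\ge\delta$, and let $\ell=\log(3/\delta)$. There are random vectors $V_0,V_1$ such that $V_1\in\Omega$ almost surely, $E|V_1-V_0|^2\le4\kappa\ell^2$, and for $0\le u\le1$ the law of $V_u=(1-u)V_0+uV_1$ is at most $2\delta^{-u}\lambda$.*

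**Lemma 5.3.** *Let $\delta_0=1/(24d)$. For every Borel $f$ and $0<\delta<1$,*
$$Q_{f(S)}(\delta)\le C_1\delta^{-1/4}\big(Q_{f(S)}(\delta_0)+[Df]_{\delta/C_1}\big).$$

**Proof.** We may assume $\delta<\delta_0$. Apply Lemma 5.2 to $\Omega=\{|U|\ge Q_U(\delta)\}$, and put
$$a=4\sqrt\kappa/b,\qquad L=\lceil a\ell\rceil,\qquad h=(V_1-V_0)/L,\qquad s_m=\frac{\delta^{1-m/L}}{16(m+1)^2}.$$
Then $d\le a\le L\le2a\ell$. Consider three events:

(i) $|h|\le b$;

(ii) $|U(V_{k/L})|\le Q_U(\delta_0)$ for $k=0,\dots,d-1$;

(iii) $G(V_{1-m/L})\le Q_G(s_m)$ for $m=0,\dots,L$.

Event (i) fails with probability at most $1/4$ by Markov's inequality. For $k<d$ we have $\delta^{-k/L}\le e$, so (ii) fails with probability at most $2ed\delta_0<1/4$. Event (iii) fails with probability at most $\sum_{m\ge0}1/(8(m+1)^2)<1/4$. Fix an outcome for which all three hold and $V_1\in\Omega$.

Since $\log(1/\delta)\ge\ell/2$, we have $\delta^{-m/L}\ge e^{m/(4a)}$, and so $s_m\ge\delta e^{m/(8a)}/C$. Consequently
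$$Q_G(s_m)\le s_m^{-1/4}[G]_{\delta/C}\le C\delta^{-1/4}e^{-m/(32a)}[G]_{\delta/C}.$$
Let $u_k=U(V_0+kh)$. By (i), (iii) and Lemma 5.1,
$$|\Delta^du_{L-m}|\le C\delta^{-1/4}e^{-m/(32a)}[G]_{\delta/C},\qquad d\le m\le L .$$
Insert this bound and (ii) into Newton's formula
$$u_L=\sum_{i=0}^{d-1}\binom Li\Delta^iu_0+\sum_{m=d}^L\binom{m-1}{d-1}\Delta^du_{L-m}.$$
The series $\sum m^{d-1}e^{-m/(32a)}$ converges, so
$$Q_U(\delta)\le|u_L|\le C\ell^{d-1}Q_U(\delta_0)+C\delta^{-1/4}[G]_{\delta/C}.$$
It remains to use $\ell^{d-1}\le C\delta^{-1/4}$ and (7). ∎

We can now improve any approximating polynomial by truncating its residual and fitting again.

**Lemma 5.4.** *For every Borel $f$ and $0<\delta<1$,*
$$\inf_{P\in\mathcal P}Q_{(f-P)(S)}(\delta)\le C\delta^{-1/4}[Df]_{\delta/C}.$$

**Proof.** Put $B_P=Q_{(f-P)(S)}(\delta_0)$ and $B=\inf_PB_P$, which is finite. Let $0<\tau\le\delta_0/2$, to be chosen below, and let $r=[Df]_{\tau/C_1}$. Until that choice, no constant depends on $\tau$.

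Take $P\in\mathcal P$ and put
$$g=f-P,\qquad M=C_1\tau^{-1/4}(B_P+r),\qquad \tilde g=g\,\mathbf 1\{|g|\le M\}.$$
Since $Dg=Df$, Lemma 5.3 gives $\Pr(\tilde g(S)\ne g(S))\le\tau$. All $2^d$ points of the layer have the law of $S$. So, outside an event of probability at most $(2^d+1)\tau$,
$$|D\tilde g|=|Df|\le Q_{Df}(\tau)\le\tau^{-1/4}r .$$
On that event $|D\tilde g|\le2^dM$. Hence
$$\big(E(D\tilde g)^2\big)^{1/2}\le\tau^{-1/4}r+2^dM\sqrt{(2^d+1)\tau}\le C\big(\tau^{-1/4}r+\tau^{1/4}B_P\big).$$

Choose $P'\in\mathcal P$ for $\tilde g$ by Lemma 4.1. By Chebyshev's inequality,
$$B\le Q_{(g-P')(S)}(\delta_0)\le Q_{(\tilde g-P')(S)}(\delta_0/2)\le C_2\big(\tau^{-1/4}r+\tau^{1/4}B_P\big).$$
Take the infimum over $P$, and choose $\tau=\min\{\delta_0/2,(2C_2)^{-4}\}$. Then $B\le Cr+B/2$, so $B\le2Cr$.

Finally, apply Lemma 5.3 to $f-P$ at level $\delta$ and take the infimum over $P$. Both $r$ and $[Df]_{\delta/C_1}$ are at most $[Df]_{\delta\tau/C_1}$, and the lemma follows. ∎

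**Proof of Theorem 2.2 (2).** Put $\delta'=\delta/(d+1)$ and take any $M>C\delta'^{-1/4}[R]_{\delta'/C}$, with $C$ from Lemma 5.4. Then $\Pr(|D_0|>M)\le\delta'$, and there are $P_j\in\mathcal P$ with
$$\Pr\big(|(\eta-P_j)(x_{j,\mathbf 0})|>M\big)\le\delta',\qquad j=1,\dots,d.$$
By (6), $|\eta(X)-P^{Y_{\mathbf 0}}(X)|\le2dM$ with probability at least $1-\delta$. By independence, this remains true for some fixed value of $Y_{\mathbf 0}$. ∎

## 6. NON-SEQUENTIAL AND SEQUENTIAL PROCEDURES

We prove the upper bounds of Theorem 2.1. Let $C_*\ge1$ be the constant of Theorem 2.2 (2). For every integer $i\ge1$ with $2^i\le2C_*/\gamma$, put
$$\rho_i=\frac{\rho\,(2^i\gamma)^{1/4}}{4C_*},$$
and draw $3\cdot2^i$ independent blocks, said to be of level $i$. Let $M$ be the total number of blocks. Summing geometric series gives
$$M\le\frac C\gamma,\qquad \sum_i\frac{3\cdot2^i}{\rho_i^2}\le\frac C{\gamma\rho^2}. \tag{9}$$

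**Lemma 6.1.** *Under $H_1(\rho,\gamma)$, with probability at least $1-e^{-3}$ some block of some level $i$ has $R>\rho_i$.*

**Proof.** For every $P\in\mathcal P$ we have $Q_{(\eta-P)(X)}(\gamma)>\rho$. By Theorem 2.2 (2), there is $s\in[\gamma/C_*,1)$ with $Q_R(s)>\rho(\gamma/s)^{1/4}/(2C_*)$. Choose $i$ with $2^{-i}\le s<2^{1-i}$. This level occurs in the design, and $Q_R(s)>\rho_i$. Hence $\Pr(R>\rho_i)>2^{-i}$, and all $3\cdot2^i$ blocks of the level fail with probability at most $e^{-3}$. ∎

If $\sigma=0$, we observe each block once and reject $H_0$ when some contrast is non-zero. This proves both upper bounds in that case.

Let now $\sigma>0$. One measurement of one contrast takes at most $2^d$ runs. Its error is normal with variance at most $v=2^{d+1}\sigma^2$.

### 6.1. The non-sequential test

Measure every contrast of every block of level $i$ exactly
$$\big\lceil8v\rho_i^{-2}\log\big(40(d+1)M\big)\big\rceil$$
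times. Reject $H_0$ if some average exceeds its threshold $\rho_i/2$ in absolute value.

By the normal tail bound, with probability at least $19/20$ the errors of all $(d+1)M$ averages are at most their thresholds. Together with Lemma 6.1 and $e^{-3}<1/20$, this bounds both error probabilities by $1/10$. By (9), the number of runs is at most $C\gamma^{-1}(1+\sigma^2\rho^{-2}\log(1/\gamma))$.

### 6.2. The sequential test

For every block of level $i$, every contrast $D_j$ and each sign, define a *trial* as follows. Take fresh measurements $z_1,z_2,\dots$ of $\pm D_j$, and stop at the first $m$ with
$$Z_m:=\sum_{l\le m}(z_l-\rho_i/2)\le-3v/\rho_i .$$

Under $H_0$, a trial lasts longer than $m\ge12v/\rho_i^2$ steps only if $\sum_{l\le m}z_l>m\rho_i/4$. This has probability at most $\exp(-m\rho_i^2/(32v))$, so the expected length of the trial is at most $C(1+v/\rho_i^2)$. By (9), the expected total number of runs is at most $N_0=C\gamma^{-1}(1+\sigma^2\rho^{-2})$.

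Perform the trials one after another. Accept $H_0$ if all of them stop within a total of $10N_0$ runs; otherwise halt and reject. By Markov's inequality the level is at most $1/10$.

If the signed contrast of a trial exceeds $\rho_i$, then $\exp(-\rho_iZ_m/v)$ is a supermartingale starting at 1. Such a trial ever stops with probability at most $e^{-3}$. By Lemma 6.1, the error of the second kind is at most $2e^{-3}<1/10$.

This proves the upper bounds. The lower bounds are proved in Appendix A2.

## A1. TRANSPORT TO A SET OF SMALL MEASURE

We prove Lemma 5.2, starting with the usual concentration argument (see [8]). Let $\varphi$ be 1-Lipschitz with $\int\varphi\,d\lambda=0$, and let $m(s)=\int e^{s\varphi}d\lambda$. Inequality (1) for $e^{s\varphi/2}$ gives $m(s)\le(1-\kappa s^2/4)^{-1}m(s/2)^2$ when $\kappa s^2<4$. Iterating,
$$m(\kappa^{-1/2})\le\prod_{k\ge0}(1-4^{-k-1})^{-2^k}\le e^{2/3}<3 .$$

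Let $\lambda_\Omega$ be $\lambda$ conditioned on $\Omega$. Jensen's inequality gives $\int\varphi\,d\lambda_\Omega\le\sqrt\kappa\,\ell$. By Kantorovich–Rubinstein duality, $\lambda$ and $\lambda_\Omega$ have a coupling with mean distance at most $\sqrt\kappa\,\ell$. Condition this coupling on the distance being at most $2\sqrt\kappa\,\ell$, an event of probability at least $1/2$. The new marginals satisfy
$$\lambda_0\le2\lambda,\qquad\lambda_1\le2\lambda_\Omega\le2\lambda/\delta .$$

Let $V_0\sim\lambda_0$ and $V_1=T(V_0)$, where $T$ is the optimal map from $\lambda_0$ to $\lambda_1$ for the quadratic cost. Then $V_1\in\Omega$ almost surely, and optimality gives $E|V_1-V_0|^2\le4\kappa\ell^2$.

Put $T_u=(1-u)I+uT$. By McCann [14], each $V_u$ has a density $p_u$, and for $\lambda_0$-almost every $w$,
$$p_0(w)=p_u(T_uw)\det\big((1-u)I+u\nabla T(w)\big).$$
Here $\nabla T(w)$ is the symmetric non-negative definite derivative in the sense of Alexandrov. By the inequality of arithmetic and geometric means, the determinant is at least $(\det\nabla T(w))^u$. Let $p$ be the log-concave density of $\lambda$. Using the displayed equation also at $u=1$, we obtain
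$$p_u(T_uw)\le p_0(w)^{1-u}p_1(Tw)^u\le2\delta^{-u}p(w)^{1-u}p(Tw)^u\le2\delta^{-u}p(T_uw).$$
Since $T_uV_0$ has density $p_u$, it follows that $p_u\le2\delta^{-u}p$ almost everywhere. ∎

## A2. LOWER BOUNDS AND MIXED STRATEGIES OF NATURE

**Parts (1) and (2) of Theorem 2.1.** Put $p=2\gamma\le1/2$. Cut $K$ into slabs of equal width orthogonal to the first axis, and mark each slab independently with probability $p$. Let $\Omega$ be the union of the marked slabs, and let $\eta_\Omega=3\rho\mathbf 1_\Omega$.

Let the width tend to zero. By Kolmogorov's maximal inequality, the marked length of an interval $I$ in the projection of $K$ tends in probability to $p|I|$, uniformly in $I$. For $P\in\mathcal P$, the set $B=\{x\in K:|P(x)|\le\rho\}$ and its complement in $K$ meet each line parallel to the first axis in at most $2d$ intervals. By Fubini's theorem, uniformly in $P$,
$$\mu\{|\eta_\Omega-P|>\rho\}\ge\mu(\Omega\cap B)+\mu\big(K\setminus(\Omega\cup B)\big)=p\mu(B)+(1-p)(1-\mu(B))+o(1).$$
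The right side is at least $2\gamma+o(1)$. So for thin slabs, $\eta_\Omega\in H_1(\rho,\gamma)$ with probability at least $0.9$. For any admissible procedure with at most $N$ runs, the laws of the experiment under $\eta=0$ and under this mixture are then at total variation distance at least $0.7$. We draw three consequences.

(a) Couple the two experiments by using the same errors and the same randomization. They agree until a run falls in $\Omega$. Under $\eta=0$ the chosen points are independent of $\Omega$, so $pN\ge0.7$.

(b) Let $\sigma>0$. The Kullback–Leibler divergence of the law under $0$ from the law under $\eta_\Omega$ is $9\rho^2/(2\sigma^2)$ times the expected number of runs in $\Omega$ under $0$. Its average over $\Omega$ is at most $9pN\rho^2/(2\sigma^2)$. Convexity and Pinsker's inequality give $N\ge c\sigma^2/(\gamma\rho^2)$.

(c) Let $\sigma>0$ and let the design be non-sequential. Given the design, observations from different slabs are independent under both laws. For a slab with $m$ runs put $z=9m\rho^2/\sigma^2$. The squared Hellinger distance $H^2$ between its two laws is at most twice the total variation distance, and at most the $\chi^2$-divergence. Hence
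$$H^2\le\min\{2p,\ p^2(e^z-1)\}\le\frac{2pz}{\log(1/p)} .$$
For $z\le\log(1/p)$ the last step uses convexity of $e^z-1$; otherwise it uses the first term. The quantity $H^2$ is subadditive over products and dominates the squared total variation distance. Therefore $0.49\le18pN\rho^2/(\sigma^2\log(1/p))$.

Since $\log(1/p)\ge\frac12\log(1/\gamma)$, statements (a)–(c) give both lower bounds.

**Part (3).** Take $K$ to be the unit ball and $\sigma>0$. Let $h_1,\dots,h_m$ be a basis of the homogeneous harmonic polynomials of degree $d$, orthonormal for the uniform probability measure on the sphere. Then $m\sim n^d/d!$ as $n\to\infty$. Put $h=m^{-1/2}\sum g_lh_l$, with independent standard normal $g_l$. By the addition formula, the covariance $k(x,y)$ of $h$ is a homogenized Gegenbauer polynomial, and $k(x,y)=\langle x,y\rangle^d+o(1)$ uniformly on $K\times K$.

We first show that $10\rho h$ is an alternative with high probability. Let a bar denote clipping to $[-1,1]$, and put $\Phi_P=\int|\bar h-\bar P|\,d\mu$. Each $\bar h(x)$ has median zero, so uniformly in $P$,
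$$E\Phi_P\ge E\min(|g_1|,1)-o(1)>0.63-o(1).$$
The function $\Phi_P$ is $m^{-1/2}$-Lipschitz in $(g_l)$. Gaussian concentration gives $\Pr(\Phi_P\le0.61)\le e^{-cm}$ for large $n$.

The clipped polynomials have pseudo-dimension at most $\dim\mathcal P$. By [9, Theorem 6] they have a $0.01$-net in $L^1(\mu)$ of size $\exp(O(\dim\mathcal P))=\exp(o(m))$. So with probability tending to 1, $\Phi_P>0.6$ for all $P\in\mathcal P$. Since $\Phi_P\le0.1+2\mu\{|h-P|>0.1\}$, this implies $10\rho h\in H_1(\rho,1/4)$.

Now compare the responses $\theta P_0$ and $\theta P_0+10\rho h$, where $P_0$ is an independent non-degenerate Gaussian element of $\mathcal P$. An admissible test separates these mixtures by at least $0.7$ in total variation, for every $\theta$.

Fix a design $x_1,\dots,x_N$, and let $\Pi$ be the projection of $\mathbb R^N$ onto the space of residuals from $\mathcal P$. As $\theta\to\infty$, the total variation distance between the observations tends to that between their residuals. These are centered normal vectors with covariances $\sigma^2\Pi$ and $\sigma^2\Pi+100\rho^2\,\Pi\big(k(x_i,x_l)\big)\Pi$.

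The projection $\Pi$ annihilates the matrices $(\langle x_i,x_l\rangle^r)$ for $r<d$. We may therefore replace $\langle x_i,x_l\rangle^d$ by $2^{1-d}T_d(\langle x_i,x_l\rangle)$, where $T_d$ is the Chebyshev polynomial. It follows that the eigenvalues $\alpha_l\ge0$ of $100\rho^2\sigma^{-2}\Pi(k(x_i,x_l))\Pi$ satisfy
$$\Big(\sum\alpha_l^2\Big)^{1/2}\le100\rho^2\sigma^{-2}N\big(2^{1-d}+o(1)\big),$$
uniformly in the design. The Kullback–Leibler divergence between the residuals is $\frac12\sum(\alpha_l-\log(1+\alpha_l))\le\frac14\sum\alpha_l^2$. Pinsker's inequality, with dominated convergence over the random design, gives $N\ge c\,2^d\sigma^2/\rho^2$ for $n\ge n_0(d)$. ∎
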